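# From Coarse Actors to Global Optima: Sharp Loss Exponents for Locally Solved MPC of Analytic Regulation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) is often combined with nonlinear model predictive control (MPC) in the hope that a coarse global policy and an accurate local solver will together give accurate global control. We prove this for undiscounted, real-analytic regulation problems with locally invertible drift, additive inputs, strongly convex input cost and a controllable set point. The state cost and the MPC problem may be nonconvex, and the solver may return any local minimizer that is no worse than its warm starts. Suppose that the excess cost of the actor roll-out and the Bellman error of the critic are at most a small number $\varepsilon$. Up to a per-step term that is exponentially small in the horizon, the closed loop is then globally optimal outside a set of initial states of volume $O(\varepsilon^{3/4})$, and its mean loss is $O(\varepsilon^{7/4})$. With polyhedral input constraints, the exponents are $1/2$ and $3/2$. None of these exponents can be increased. Neither uniqueness of minimizers nor second-order sufficient conditions are assumed away from the set point. If the inputs are unconstrained, all linearizations are controllable in $\ell$ steps, and $\varepsilon$ is below a fixed threshold, then only the exponentially small loss remains after step $\ell$, for every initial state.

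**Index Terms:** model predictive control, reinforcement learning, global optimality

## I. Introduction

Nonlinear MPC relies on local optimization. Its solvers reach high accuracy, but the initial guess decides which local minimum they reach. RL searches over the whole state space, but the policies and value functions that it produces are usually coarse.

The AC4MPC algorithm of Reiter et al. [1] combines the two. A roll-out of the actor and the shifted previous plan serve as warm starts, and the critic defines the terminal cost. The stated aim is global optimality. The guarantee in [1] is that the closed loop is no worse than the actor, up to a critic error. This guarantee also holds if the solver does nothing, so it cannot explain what the solver contributes.

There are several obstacles to a stronger statement. A roll-out with nearly optimal cost can lie in the basin of a wrong local minimum. Minimizers can be degenerate. An irregular critic creates additional minima. Finally, constants that grow with the horizon can cancel the benefit of a long horizon.

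We overcome these obstacles for a class of undiscounted analytic regulation problems. Almost every initial state turns out to have a positive *margin*, which depends neither on the networks nor on the horizon. Network errors below the margin disappear from the performance bound. The volume of the states with a small margin obeys a power law whose exponent is the same for all dimensions.

### A. Related Work

Suboptimal MPC [2] and roll-out [3] derive guarantees from improvement over a warm start or a base policy. The performance bounds of [1] and of the recent policy-guided MPC [4] are of this type. The method in [5] trains an actor to guide trajectory optimization, with a global convergence proof for a discrete-space version.

The closest quantitative result is due to Ghezzi et al. [6]. After one Newton step from an actor roll-out, they bound the suboptimality by the square of the actor's *input* error. They assume that the actor is uniformly close to the MPC feedback and that second-order sufficient conditions hold at every state, and their constant depends on the horizon. We only assume accuracy in *cost* and compare with the infinite-horizon global optimum, but we require the local solver to converge. Other structural conditions give stability for all stationary points [7] or global convergence of local methods [8].

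In RL, an assumed action-gap condition yields faster rates for finitely many actions [9]. We prove a condition of this kind for the local minima of continuous control problems. The underlying idea is that competing solutions react differently to a parameter. It appears in almost-sure uniqueness theorems [10] and in the smoothed analysis of discrete optimization [11]. Qualitative genericity results for semialgebraic problems are given in [12].

We also use relaxed dynamic programming [13], exponential decay of sensitivities [14], and semiconcavity [15]. Lemma 7 and Theorem 10 adapt the classical principle that minimizing trajectories do not cross [15], [16].

### B. Contribution

For the problems defined in Sect. II, this work provides:

- a closed-loop bound relative to the global optimum, from which the network errors vanish when they are below the margin (Theorem 8);
- mean-loss exponents $7/4$ without and $3/2$ with input constraints, and weaker exponents for actors that are only accurate on average (Corollary 9);
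- optimality up to exponentially small terms after $\ell$ steps from every initial state, for unconstrained $\ell$-step controllable systems and errors below a fixed threshold (Theorem 10);
- examples showing that $7/4$ and $3/2$ are sharp (Theorem 12).

### C. Outline

Sect. II gives the setting. Sect. III reduces the MPC problem to one that involves neither the horizon nor the networks. Sect. IV proves the performance bounds and Sect. V their sharpness. Sect. VI discusses limitations.

## II. Preliminaries

The index $k$ refers to predictions and $j$ to closed-loop time. We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure.

### A. Regulation Problem

Consider the dynamics and stage cost
$$F(s,u)=f(s)+Bu,\qquad c(s,u)=q(s)+r(u),$$
with $s\in\mathbb R^n$ and $u\in\mathbb U$. The set $\mathbb U\subseteq\mathbb R^m$ is a closed convex polyhedron with $0$ in its interior, and $\mathbb U=\mathbb R^m$ is allowed. Let $J^*(s)$ be the infimum of $\sum_{k\ge0}c(s_k,u_k)$ over trajectories starting at $s$.

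**Assumption 1 (System).** The map $f$ is real analytic, $f(0)=0$, and $\nabla f(s)$ is invertible for all $s$. The pair $(\nabla f(0),B)$ is controllable.

**Assumption 2 (Cost).** The functions $q$ and $r$ are real analytic. The function $q$ is radially unbounded and positive away from $0$, with $q(0)=0$ and $\nabla^2q(0)\succ0$. Moreover, $r(0)=0$, $\nabla r(0)=0$, and $\nabla^2r\succ0$ on $\mathbb U$. The initial states form a compact set $\mathbb X$ on which $J^*$ is bounded.

The additive form covers the common input-rate formulation. If $\phi(x,v)$ is the globally defined sampled flow of an analytic differential equation, take $s=(x,v)$, $x^+=\phi(x,v)$ and $v^+=v+u$. Then $\nabla f$ is invertible for any sampling time.

A diagonal argument and Fatou's lemma show that $J^*$ is lower semicontinuous and is attained wherever it is finite. Its sublevel sets are therefore compact. Where $J^*(s)<\infty$, define the advantage
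$$A(s,u):=c(s,u)+J^*(F(s,u))-J^*(s)\ge0 .$$

### B. Actor, Critic and Local Solver

Let $\hat\pi:\mathbb R^n\to\mathbb U$ be the actor and $\hat J:\mathbb R^n\to[0,\infty)$ the critic. Both are Borel, and neither needs to be continuous. As in [1], $V_f(s)$ is the cost of $R\ge0$ actor steps from $s$ plus the critic value at the state reached, and
$$V_N(s,\mathbf u):=\sum_{k=0}^{N-1}c(s_k,u_k)+V_f(s_N).$$
Let $\hat{\mathbf u}(s)$ be the $N$-step actor roll-out. Its excess cost is
$$e(s):=\max\{0,\;V_N(s,\hat{\mathbf u}(s))-J^*(s)\}.$$
If the critic equals the actor's value function $J_{\hat\pi}$, then $e=J_{\hat\pi}-J^*$.

At time $j$, the controller applies the first input $u_j$ of a plan $\mathbf u_j$. We require that $\mathbf u_j$ is a **local minimizer** of $V_N(s_j,\cdot)$ on $\mathbb U^N$ and that
$$V_N(s_j,\mathbf u_j)\le\min\{V_N(s_j,\hat{\mathbf u}(s_j)),\;V_N(s_j,\tilde{\mathbf u}_j)\}.\tag{1}$$
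Here $\tilde{\mathbf u}_j$ is the previous plan, shifted and extended by one actor step, and $\tilde{\mathbf u}_0=\hat{\mathbf u}(s_0)$. Condition (1) is the one in [1], and local minimality is the only added requirement on the solver. Our upper bounds hold for every such sequence of plans.

Fix any $\bar e>0$. We call $(f,B,q,r,\mathbb U,\mathbb X,\bar e)$ the *data*. The constants $a,\delta_0>0$ below depend only on the data. They are fixed in Lemma 3 and Sect. IV-B.

**Assumption 3 (Networks).** For some $\delta\in[0,\delta_0]$ and all $s$,
$$c(s,\hat\pi(s))+\hat J(F(s,\hat\pi(s)))\le\hat J(s)+\delta .$$
Moreover, $e\le\bar e$ on $\mathbb X$, and $e\le a$ on the neighborhood $\{J^*\le a\}$ of the origin.

We measure performance by the closed-loop loss
$$\mathcal L_T(s):=\sum_{j=0}^{T-1}c(s_j,u_j)+J^*(s_T)-J^*(s)=\sum_{j=0}^{T-1}A(s_j,u_j),\qquad s_0=s.$$
It bounds the accumulated cost in excess of $J^*(s)$. It vanishes exactly when the first $T$ inputs are globally optimal.

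Throughout,
$$(\kappa,\alpha):=\begin{cases}(4,\;3/4)&\text{if }\mathbb U=\mathbb R^m,\\(2,\;1/2)&\text{otherwise,}\end{cases}$$
so that $\alpha=1-1/\kappa$. The symbol $C$ denotes a positive constant, and $\omega$ denotes a number $C\rho^N$ with $\rho\in(0,1)$. Here $C$ and $\rho$ depend only on the data and may change between occurrences. We assume $N\ge N_0$, where $N_0$ depends only on the data and is enlarged finitely often.

### C. Definable Sets

A set or map is *definable* if a first-order formula describes it in terms of polynomials and restrictions to compact boxes of functions analytic near these boxes. We use two consequences of the o-minimality of this structure [17].

- **Choice.** A definable family of nonempty sets has a definable selection.
- **Uniform monotonicity.** For a definable family of maps $\varphi_z:I_z\to\mathbb R^d$ with $I_z\subseteq\mathbb R$, each $I_z$ is a union of points and open intervals whose number is bounded independently of $z$. On each interval, every component of $\varphi_z$ is $C^1$ and monotone.

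## III. Reduction to a Problem of Fixed Size

This section shows that the first inputs of a locally optimal plan are nearly critical for one fixed analytic problem.

**Lemma 1 (Set point).** Near the origin, $J^*$ is analytic, and the optimal input $\pi^*(s)$ is unique and analytic. The map $g(s):=F(s,\pi^*(s))$ satisfies $\|\nabla g(s)\|\le\sigma<1$ there, in a suitable induced norm.

*Proof.* Choose a gain $K_0$ that makes $\nabla f(0)+BK_0$ Schur stable, and write $u_k=K_0s_k+w_k$. By the analytic implicit function theorem, the trajectory is an analytic $\ell^2$-valued function of $(s,w)\in\mathbb R^n\times\ell^2$ near zero. Its total cost $\Gamma(s,w)$ is analytic, because $c$ vanishes to second order at the origin.

At zero, $\nabla_w\Gamma$ vanishes. The Hessian $\nabla_w^2\Gamma$ is coercive there, because $\nabla^2c(0,0)\succ0$ and $w_k=u_k-K_0s_k$. For small $s$, the function $\Gamma(s,\cdot)$ is thus strictly convex on a fixed ball and has a minimizer that is analytic in $s$. Every trajectory of small total cost is small in $\ell^2$, so this minimizer is global.

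Let $P=\nabla^2J^*(0)\succ0$. The inequality $J^*\ge q+J^*\circ g$ gives $P\succeq\nabla^2q(0)+\nabla g(0)^\top P\nabla g(0)$. The last claim follows in the norm defined by $P$. ∎

Set $L:=\sup_{\mathbb X}J^*+\bar e+1$ and $\mathbb S:=\{J^*\le L+1\}$. By Lemma 1 and Assumption 2, there is $\theta\in(0,1)$ with $q\ge\theta\min\{J^*,L+1\}$ everywhere. Hence
$$J^*(F(s,u))\le(1-\theta)J^*(s)+A(s,u),\qquad s\in\mathbb S.\tag{2}$$
Let $K:=\lfloor N/2\rfloor$.

**Lemma 2 (Truncation).** If $V_N(s,\mathbf u)\le L$, then the predicted states $s_0,\dots,s_K$ lie in $\mathbb S$, and
$$0\le\sum_{k<K}A(s_k,u_k)\le V_N(s,\mathbf u)-J^*(s)+\omega .$$

*Proof.* Minimize the sum of $l=N-K$ stage costs from $s_K$. Let $x_i$ be the states of a minimizer and $b_i$ the cost of its stages $i,\dots,l-1$. Optimality gives
$$b_i\le\min\{J^*(x_i),L\}\le q(x_i)/\theta .$$
Thus $b_{i+1}\le(1-\theta)b_i$, so $q(x_{l-1})\le\omega$ and $J^*(x_{l-1})\le\omega$. It follows that $J^*(s_K)\le b_0+\omega$. Since $V_f\ge0$,
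$$\sum_{k<K}c(s_k,u_k)+J^*(s_K)\le V_N(s,\mathbf u)+\omega .$$
Both claims follow from the Bellman inequality. ∎

The next lemma removes the networks from the problem. It uses only variations that leave $s_K$ unchanged, so $V_f$ is never differentiated.

**Lemma 3 (Tail).** There is $a\in(0,1/2)$ such that $J^*$ is analytic near $\{J^*\le4a\}$ and the following holds for each fixed $M\ge0$, with $\omega$ and $N_0$ also depending on $M$. Let $\mathbf u$ be a local minimizer of $V_N(s,\cdot)$ with
$$J^*(s_k)\le3a,\qquad A(s_k,u_k)\le3a,\qquad M\le k<K.$$
Then $A(s_M,u_M)\le\omega$. Moreover, $(u_0,\dots,u_{M-1})$ locally minimizes
$$\sum_{k<M}c(s_k,u_k)+J^*(s_M)+E(s_M)$$
on $\mathbb U^M$, for a smooth function $E$ whose first and second derivatives at the predicted $s_M$ are at most $\omega$.

*Proof.* The constants $C$ in this proof are independent of small $a$ and of $M$. For $M\le k<K$ we have $c(s_k,u_k)\le6a$, and hence $|s_k|+|u_k|\le C\sqrt a$. In particular, these inputs are interior to $\mathbb U$.

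Put $v_k=u_k-\pi^*(s_k)$, so that $s_{k+1}=g(s_k)+Bv_k$. The analytic function $\tilde A(s,v):=A(s,\pi^*(s)+v)$ vanishes together with its gradient at $v=0$. Also, $\nabla_v^2\tilde A(0,0)=\nabla^2r(0)+B^\top PB\succ0$. Near the origin, therefore,
$$|v|\le C|\nabla_v\tilde A|,\qquad|\nabla_s\tilde A|+|\nabla_s^2\tilde A|\le C|v|^2.\tag{3}$$

Let $K'=K-n$. By controllability and the implicit function theorem, a small change of $s_{K'}$ can be compensated smoothly by $u_{K'},\dots,u_{K-1}$ so that $s_K$ is unchanged. The sum $E_0(s_{K'})$ of these $n$ advantages has first and second derivatives bounded by $C$. Keep all later inputs fixed. Up to a constant, $V_N$ then equals
$$\sum_{k<M}c(s_k,u_k)+J^*(s_M)+\sum_{k=M}^{K'-1}\tilde A(s_k,v_k)+E_0(s_{K'}).\tag{4}$$

Stationarity of (4) in $v_k$, together with (3) and Lemma 1, gives
$$|v_k|\le C\sum_{k<l<K'}\sigma^{l-k}|v_l|^2+C\sigma^{K'-k}.$$
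Let $\sigma_1=(1+\sigma)/2$ and $Z=\max_{M\le k<K'}\sigma_1^{k-K'}|v_k|$. Then $Z\le C\sqrt a\,Z+C$. For small $a$, this gives $|v_k|\le C\sigma_1^{K'-k}$ and proves the first claim.

Let $E$ be the sum of the last two terms of (4), viewed as a function of $s_M$ with all $v_k$ fixed. By the chain rule and Lemma 1, the first and second derivatives of $s_k$ with respect to $s_M$ are at most $C\sigma^{k-M}$. By (3), those of $E$ are at most
$$C\sum_{k=M}^{K'}\sigma^{k-M}\sigma_1^{K'-k}\le C\sigma_1^{K'-M}.\qquad∎$$

Now fix $M\ge1$ with $(1-\theta)^M(L+1)\le a$. We call the first $M$ inputs of a trajectory its *head* $\mathbf w$. Define
$$\Phi(s,\mathbf w):=\sum_{k<M}c(s_k,u_k)+J^*(s_M)\ \ge J^*(s)$$
and
$$D:=\Big\{(s,\mathbf w)\in\mathbb R^n\times\mathbb U^M:\ \sum_{k<M}c(s_k,u_k)\le L+2,\ J^*(s_M)\le4a\Big\}.$$
Define $D_0$ in the same way with the bounds $L+1$ and $3a$. The set $D$ is compact and definable, and $\Phi$ is analytic near $D$. For some $d_0\in(0,1]$, all points of $\mathbb R^n\times\mathbb U^M$ within distance $d_0$ of $D_0$ belong to $D$.

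For $s\in\mathbb S$, every optimal head $\mathbf w^*$ satisfies $(s,\mathbf w^*)\in D_0$ by (2). With the bounded vector $\lambda=\nabla_s\Phi(s,\mathbf w^*)$, we obtain
$$J^*(s+d)\le J^*(s)+\lambda^\top d+C|d|^2,\qquad|d|\le d_0.\tag{5}$$
Together with lower semicontinuity, this shows that $J^*$ is continuous on $\mathbb S$.

Let $\operatorname{res}(s,\mathbf w)$ be the distance from $-\nabla_{\mathbf w}\Phi(s,\mathbf w)$ to the normal cone of $\mathbb U^M$ at $\mathbf w$. A point of $D$ is *$\tau$-critical* if $\operatorname{res}\le\tau$ and, in the case $\mathbb U=\mathbb R^m$, also $\nabla_{\mathbf w}^2\Phi\succeq-\tau I$.

**Corollary 4 (Reduction).** Let $\mathbf u$ be a local minimizer with $V_N(s,\mathbf u)\le\min\{L,J^*(s)+\eta\}$, where $0\le\eta\le a$. Its head gives an $\omega$-critical point $(s,\mathbf w)\in D_0$ with
$$\Phi(s,\mathbf w)\le J^*(s)+\eta+\omega .$$
If also $J^*(s)\le a$, then $A(s,u_0)\le\omega$.

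*Proof.* By Lemma 2, the first $K$ advantages sum to at most $\eta+\omega\le2a$. By (2), $J^*(s_k)\le(1-\theta)^kJ^*(s)+2a$ for $k\le K$. Lemma 3 therefore applies, and the necessary conditions for its local minimizer give $\omega$-criticality. If $J^*(s)\le a$, Lemma 3 also applies with $0$ in place of $M$. ∎

## IV. Global Performance of Locally Optimal Plans

### A. Separation of Local Minima

Distinct critical heads have distinct sensitivities to the initial state.

**Lemma 5 (Sensitivity).** For all $(s,\mathbf w),(s,\mathbf w')\in D$,
$$|\mathbf w-\mathbf w'|\le C\big(|\nabla_s\Phi(s,\mathbf w)-\nabla_s\Phi(s,\mathbf w')|+\operatorname{res}(s,\mathbf w)+\operatorname{res}(s,\mathbf w')\big).$$

*Proof.* Define costates by $\lambda_M=\nabla J^*(s_M)$ and $\lambda_k=\nabla q(s_k)+\nabla f(s_k)^\top\lambda_{k+1}$. Then
$$\nabla_s\Phi=\lambda_0,\qquad\nabla_{u_k}\Phi=\nabla r(u_k)+B^\top\lambda_{k+1}.$$
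All these quantities are bounded on $D$.

Let $\Theta$ be the bracket in the claim. Suppose that $|s_k-s_k'|+|\lambda_k-\lambda_k'|\le C\Theta$, which holds for $k=0$. The formula
$$\lambda_{k+1}=\nabla f(s_k)^{-\top}(\lambda_k-\nabla q(s_k))$$
gives $|\lambda_{k+1}-\lambda_{k+1}'|\le C\Theta$. The normal cone is monotone, and $\nabla r$ is strongly monotone on bounded subsets of $\mathbb U$. Hence $|u_k-u_k'|\le C\Theta$, and then $|s_{k+1}-s_{k+1}'|\le C\Theta$. Induction over the $M$ steps completes the proof. ∎

The next lemma is the source of the exponents. Two nearby local minima must have very similar costs. Two distant ones are nearly tied only on a thin set of states.

**Lemma 6 (Margin).** There is a function $\mu:\mathbb S\to[0,1]$, depending only on the data, whose sets $\{\mu<t\}$ are countable unions of compact sets and satisfy
$$\operatorname{vol}\{\mu<t\}\le Ct^\alpha,\qquad t>0.$$
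It has the following property. Let $s\in\mathbb S$, let $\mathbf w^*$ be an optimal head, and let $(s,\mathbf w)$ be $\tau$-critical with $\tau>0$ and gap $G=\Phi(s,\mathbf w)-J^*(s)$. If $2\max\{G,\tau\}<\mu(s)$, then
$$G\le\tau,\qquad|\mathbf w-\mathbf w^*|\le(2\tau)^{1/\kappa}.$$

*Proof. Step 1: nearby critical points.* Let $h=|\mathbf w-\mathbf w^*|\le d_0$. We claim that
$$G\le C_0(\tau h+h^\kappa).\tag{6}$$
For $h>0$, let $\varphi:[0,h]\to\mathbb R$ be the restriction of $\Phi(s,\cdot)$ to the segment from $\mathbf w^*$ to $\mathbf w$. Criticality gives $\varphi'(h)\le\tau$, so $G\le\tau h+Ch^2$.

If $\mathbb U=\mathbb R^m$, we also have $\varphi'(0)=0$ and $\varphi''(h)\ge-\tau$. The identity
$$\varphi(h)-\varphi(0)=\tfrac h3\varphi'(0)+\tfrac{2h}3\varphi'(h)-\tfrac{h^2}6\varphi''(h)+O(h^4)$$
holds because it is exact for cubic polynomials. This proves (6). Fix $h_0=\min\{d_0,1/(4C_0)\}$.

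*Step 2: distant critical points.* For $0<t\le1$, let $Z_t$ be the compact set of states $s$ that admit two $t$-critical points $(s,\mathbf w),(s,\mathbf w')$ with
$$|\Phi(s,\mathbf w)-\Phi(s,\mathbf w')|\le t,\qquad|\mathbf w-\mathbf w'|\ge h_0t^{1/\kappa}.$$
We show that $\operatorname{vol}Z_t\le Ct^\alpha$. Since $D$ is bounded, it suffices to consider small $t$. Lemma 5 then gives an index $i$ with
$$|\partial_{i}\Phi(s,\mathbf w)-\partial_{i}\Phi(s,\mathbf w')|\ge t^{1/\kappa}/C,$$
where $\partial_i$ is the derivative in the $i$-th state coordinate. Select $\mathbf w$, $\mathbf w'$ and $i$ definably in $(t,s)$. Let $H$ be the difference of the two selected costs.

Fix $t$, an index $i$, and a line in the $i$-th coordinate direction. The part of the line on which $i$ is selected consists of at most $C$ points and intervals, on each of which $H$ and all components of $\mathbf w,\mathbf w'$ are $C^1$ and monotone. This bound is uniform in $t$ and in the line.

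The velocity of a differentiable curve in a convex set is orthogonal to every normal vector at its current point. Hence $|\nabla_{\mathbf w}\Phi^\top\dot{\mathbf w}|\le t|\dot{\mathbf w}|$, and likewise for $\mathbf w'$. The chain rule gives
$$t^{1/\kappa}/C\le|\dot H|+t|\dot{\mathbf w}|+t|\dot{\mathbf w}'|.$$
By monotonicity, $|H|\le t$, and boundedness of $D$, the integral of the right side over each interval is at most $Ct$. Each interval thus has length at most $Ct^\alpha$. Fubini's theorem and summation over $i$ prove the bound on $Z_t$.

*Step 3: the margin.* Set
$$\mu(s):=\inf\big(\{1\}\cup\{t\in\{1,\tfrac12,\tfrac14,\dots\}:s\in Z_t\}\big).$$
A geometric series gives the volume bound.

Under the hypothesis of the lemma, choose a dyadic $t$ with $\max\{G,\tau\}\le t<2\max\{G,\tau\}$. Then $s\notin Z_t$. Since $\mathbf w^*$ is $0$-critical, we have $|\mathbf w-\mathbf w^*|<h_0t^{1/\kappa}$. Now (6) gives $G\le t/2<\max\{G,\tau\}$. Therefore $G<\tau$ and $t<2\tau$, which proves both claims. ∎

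The solver is called again at later states and may switch to another minimum there. We must therefore show that optimal trajectories do not concentrate on states of small margin. For $E\subseteq\mathbb S$, let
$$\operatorname{Pre}(E):=\{s\in\mathbb S:\ F(s,u)\in E\text{ for some }u\in\mathbb U\text{ with }A(s,u)=0\}.$$

**Lemma 7 (No concentration).** If $E\subseteq\mathbb S$ is a countable union of compact sets, then so is $\operatorname{Pre}(E)$, and $\operatorname{vol}\operatorname{Pre}(E)\le C\operatorname{vol}E$.

*Proof.* The optimal pairs $(s,u)$ with $s\in\mathbb S$ form a compact set, which gives the first claim.

Fix a face of $\mathbb U$, possibly $\mathbb U$ itself, with direction space $\Lambda$. Consider optimal pairs with $u$ in its relative interior. Write $z=f(s)$ and $y=z+Bu$, and let $\lambda$ satisfy (5) at $y$. Optimality of $u$ and (5) imply
$$\nabla r(u)+B^\top\lambda\perp\Lambda.\tag{7}$$

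Take two such pairs with $d:=y_2-y_1\in B\Lambda$ and $|d|\le d_0/2$, and put $w=u_2-u_1\in\Lambda$. Write $d=B\xi$ with $\xi\in\Lambda$ and $|\xi|\le C|d|$. Then (7) gives $|(\lambda_1-\lambda_2)^\top d|\le C|w||d|$.

For small $\beta>0$, compare $u_1$ with the feasible input $u_1+\beta w$. Use (5) at $y_2$, then (5) at $y_1$, and then (7):
$$\begin{aligned}0&\le r(u_1+\beta w)-r(u_1)+J^*(y_1+\beta Bw)-J^*(y_1)\\&\le-\beta\big(\nabla r(u_2)-\nabla r(u_1)\big)^\top w+(\lambda_1-\lambda_2)^\top d+C(\beta^2|w|^2+|d|^2).\end{aligned}$$
For a sufficiently small fixed $\beta$, strong convexity yields $|w|\le C|d|$. Thus $|z_2-z_1|\le C|y_2-y_1|$.

Cover $\mathbb S$ by finitely many closed balls of diameter $d_0/2$. Within each ball and each affine subspace parallel to $B\Lambda$, the point $z$ is a $C$-Lipschitz function of $y$. It lies in the translate of that subspace by a vector that depends only on the face. By Fubini's theorem, the points $z$ associated with $y\in E$ have volume at most $C\operatorname{vol}E$.

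Finally, there are finitely many faces, and $\mathbb S$ is covered by finitely many sets on which $f$ has a Lipschitz inverse. ∎

### B. Closed-Loop Performance

Set $T_1:=\lceil L/(\theta a)\rceil+1$ and $\delta_0:=1/T_1$.

**Theorem 8 (Global performance).** Let Assumptions 1 and 2 hold. There exist $C$, $N_0$, $\rho\in(0,1)$ and a Borel function $\Delta:\mathbb X\to[0,1]$, all depending only on the data, such that
$$\operatorname{vol}\{s\in\mathbb X:\Delta(s)<t\}\le Ct^\alpha,\qquad t>0,\tag{8}$$
and the following holds. For all $N\ge N_0$, $R\ge0$, networks satisfying Assumption 3, and locally optimal plans satisfying (1),
$$\mathcal L_T(s)\le\begin{cases}CT\rho^N&\text{if }e(s)+\delta<\Delta(s),\\C\,(e(s)+\delta)+CT\rho^N&\text{otherwise,}\end{cases}\tag{9}$$
for all $s\in\mathbb X$ and $T\ge1$.

*Proof. Step 1: the transient.* Let $W_j=V_N(s_j,\mathbf u_j)$, $A_j=A(s_j,u_j)$ and $\eta=e(s)+T_1\delta$. The terminal cost $V_f$ inherits the Bellman inequality of Assumption 3. As in [1, Lemma 1], the shifted plan therefore gives
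$$W_{j+1}\le W_j-c(s_j,u_j)+\delta .$$
Hence, for $j\le T_1$,
$$\sum_{i<j}c(s_i,u_i)+W_j\le J^*(s)+\eta\le L.\tag{10}$$
Lemma 2 shows that $s_j\in\mathbb S$ and $J^*(s_j)\le W_j+\omega$. Rewriting (10) in terms of advantages gives
$$W_j\le J^*(s_j)+\eta,\qquad\sum_{i<j}A_i\le\eta+\omega,\qquad j\le T_1.\tag{11}$$

*Step 2: later times.* A stage with $J^*(s_j)>a$ costs more than $\theta a$. By (10), some $j<T_1$ has $J^*(s_j)\le a$.

At any such state, (1) and Assumption 3 give $W_j\le J^*(s_j)+a\le L$. Corollary 4 gives $A_j\le\omega$, and (2) gives $J^*(s_{j+1})\le(1-\theta)a+\omega\le a$. By induction,
$$A_j\le\omega\qquad\text{for all }j\ge T_1.\tag{12}$$
Thus $\mathcal L_T(s)\le\eta+T\omega$, which proves the second case of (9).

*Step 3: the function $\Delta$.* Let $\Delta_0(s)$ be the infimum of $\mu(s_j^*)$ over all optimal trajectories from $s$ and all $j<T_1$. Then
$$\{\Delta_0<t\}=\mathbb X\cap\bigcup_{j<T_1}\operatorname{Pre}^j(\{\mu<t\}).$$
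By Lemmas 6 and 7, the function $\Delta:=\min\{a,\Delta_0/4\}/T_1$ is Borel and satisfies (8).

*Step 4: errors below the margin.* Suppose that $e(s)+\delta<\Delta(s)$. Then $\eta<a$ and $4\eta<\Delta_0(s)$. Fix an optimal trajectory $s_j^*$ from $s$, and let $\mathbf w_j^*$ be its head at time $j$. Let $\mathbf w_j$ be the head of $\mathbf u_j$.

Assume $|s_j-s_j^*|\le\omega_j\le d_0$ for some $j<T_1$, starting with $\omega_0=0$. By (11), Corollary 4 and (5), the point $(s_j^*,\mathbf w_j)$ lies in $D$, is $\tau_j$-critical, and has gap at most $\eta+\tau_j$, where
$$\tau_j:=C(\omega_j+\omega).$$
If $\tau_j\le\eta$, Lemma 6 applies and gives $|\mathbf w_j-\mathbf w_j^*|\le(2\tau_j)^{1/\kappa}$. Consequently,
$$|s_{j+1}-s_{j+1}^*|\le\omega_{j+1}:=C(\omega_j+\tau_j^{1/\kappa}).$$

These $T_1$ recursions depend only on the data and $N$. All $\omega_j$ and $\tau_j$ are therefore exponentially small in $N$, and $\omega_j\le d_0$ for $N\ge N_0$.

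If $\tau_j>\eta$ for some $j<T_1$, then $\eta\le\omega$, and Step 2 already proves the claim. Otherwise, the induction reaches time $T_1$. The states and inputs up to that time are then within $\omega$ of the optimal ones, and (5) gives $\mathcal L_{T_1}(s)\le\omega$. Together with (12), this proves the first case of (9). ∎

By (8), the margin is positive almost everywhere. Once the error at a state is below its margin, further training is not needed there: a longer horizon alone drives $\mathcal L_T$ to zero. In contrast, the undiscounted bound in [1] retains the actor's cost and a term $T\delta$.

**Corollary 9 (Mean loss).** In the setting of Theorem 8, suppose that $e+\delta\le\varepsilon$ on $\mathbb X$. Then $\mathcal L_T\le CT\rho^N$ outside a set of volume $C\varepsilon^\alpha$, and
$$\int_{\mathbb X}\mathcal L_T\,ds\le C\varepsilon^{1+\alpha}+CT\rho^N.\tag{13}$$
If only $\|e+\delta\|_{L^p(\mathbb X)}\le\varepsilon$ for some $1\le p<\infty$, both statements hold with $\varepsilon$ replaced by $\varepsilon^{p/(p+\alpha)}$. If the solver's choices are not measurable, the integral is an upper integral.

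*Proof.* The first part follows from (8) and (9). For the second, write $\tilde e=e+\delta$. For every $t>0$,
$$\operatorname{vol}\{\tilde e\ge\Delta\}\le Ct^\alpha+\varepsilon^pt^{-p},\qquad\int_{\{\tilde e\ge\Delta\}}\tilde e\,ds\le Ct^{1+\alpha}+\varepsilon^pt^{1-p}.$$
Both bounds follow by splitting according to whether $\tilde e\le t$. Choose $t=\varepsilon^{p/(p+\alpha)}$. ∎

A horizon of order $\log(T/\varepsilon)$ makes the second term of (13) no larger than the first. The $L^p$ version allows for actors that are inaccurate on small sets, as continuous actors typically are near a jump of the optimal policy.

Under a controllability condition, the exceptional initial states affect only the first few inputs.

**Theorem 10 (Every initial state).** In the setting of Theorem 8, let $\mathbb U=\mathbb R^m$. Suppose that, for some $\ell\ge1$, the Jacobian $\partial s_\ell/\partial(u_0,\dots,u_{\ell-1})$ has rank $n$ along every trajectory. Then there is $\varepsilon_0>0$ such that, after enlarging $C$, $\rho<1$ and $N_0$, every $s\in\mathbb X$ with $e(s)+\delta\le\varepsilon_0$ satisfies
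$$\sum_{j=\ell}^{T-1}c(s_j,u_j)+J^*(s_T)\le J^*(s_\ell)+CT\rho^N,\qquad T\ge\ell.$$
All constants depend only on the data and $\ell$.

*Proof.* By (12), it suffices to show $A_j\le\omega$ for $\ell\le j<T_1$. Take $\varepsilon_0\le a/T_1$ and put $\bar\eta=2T_1\varepsilon_0$. For large $N$, the quantities $\eta+\omega$ in (11) and Corollary 4 are at most $\bar\eta$.

Let $y=s_j$. By the rank condition and compactness, the preceding $\ell$ inputs can be changed to reach $y+d$, for all $d$ in a fixed ball. Their cost increases by at most $-\lambda^\top d+C|d|^2$, where $|\lambda|\le C$. Their original advantages sum to at most $\bar\eta$. The Bellman inequality at $s_{j-\ell}$ therefore gives
$$J^*(y+d)\ge J^*(y)-\bar\eta+\lambda^\top d-C|d|^2.$$

Let $(y,\mathbf w)\in D$ have gap $G$. Since $J^*(y+d)\le\Phi(y+d,\mathbf w+\mathbf v)$, Taylor expansion gives
$$0\le G+\bar\eta+(\nabla_s\Phi-\lambda)^\top d+\nabla_{\mathbf w}\Phi^\top\mathbf v+C(|d|^2+|\mathbf v|^2)$$
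for $(d,\mathbf v)$ in a fixed ball. Take $(d,\mathbf v)$ to be a small fixed negative multiple of $(\nabla_s\Phi-\lambda,\nabla_{\mathbf w}\Phi)$. This yields
$$|\nabla_s\Phi-\lambda|^2+|\nabla_{\mathbf w}\Phi|^2\le C(G+\bar\eta).$$
The same bound holds with $G=0$ at an optimal head $\mathbf w^*$. Lemma 5 now gives
$$|\mathbf w-\mathbf w^*|^2\le C_1(G+\bar\eta),\tag{14}$$
with $C_1$ independent of $\varepsilon_0$.

Apply (14) to $\mathbf w=\mathbf w^*+h\mathbf v$, with $|\mathbf v|=1$ and $h=\bar\eta^{1/3}\le d_0$. After division by $h^2$,
$$1\le\tfrac12C_1\,\mathbf v^\top\nabla_{\mathbf w}^2\Phi(y,\mathbf w^*)\mathbf v+Ch.$$
For small $\varepsilon_0$, the function $\Phi(y,\cdot)$ is thus uniformly strongly convex on a fixed ball about $\mathbf w^*$. The computed head has gap at most $\bar\eta$, so (14) places it in this ball. It is $\omega$-critical by Corollary 4, so its gap is at most $\omega$. That gap is at least $A_j$. ∎

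## V. Examples Showing Sharpness

The examples have $n=2$, a surjective matrix $B$, and $f(s)=\sigma s$ with a small $\sigma>0$. For such systems, $J^*$ can be prescribed to high order at the point $y_0=(0,1)$.

**Lemma 11 (Realization).** Fix such a $B$, and fix $\mathbb U$ and $r$ as in Sect. II. Let $q_0(y)=|y|^2(\frac12+\varphi_0(y))$, where $\varphi_0$ is smooth and compactly supported and $|\varphi_0|\le\frac18$. For every integer $d\ge1$ and every $\zeta>0$, there are $\sigma\in(0,\frac13)$ and an analytic $q$ with $|y|^2/4\le q(y)\le|y|^2$ such that
$$|J^*(y)-q_0(y)|\le\zeta|y-y_0|^d,\qquad|y|\le5.$$

*Proof.* Let $\varphi$ be the convolution of $\varphi_0$ with a narrow Gaussian. It is analytic and arbitrarily close to $\varphi_0$ in $C^d$. Set
$$q(y)=|y|^2\big(\tfrac12+\varphi(y)+e^{-|y|^2}Q_\vartheta(y)\big),$$
where $Q_\vartheta$ is a polynomial of degree less than $d$ whose coefficient vector $\vartheta$ lies in a small closed ball. The stated bounds on $q$ then hold.

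We have $J^*(s)=q(s)+W(\sigma s)$, where $W(z)=\min_{u\in\mathbb U}\{r(u)+J^*(z+Bu)\}$. The implicit function argument of Lemma 1 applies to $W$, with zero gain and with $(\sigma,\vartheta)$ as additional parameters. It shows that $W$ is jointly analytic for small $z$ and $\sigma$, including $\sigma=0$. Since $W(0)=0$, the function $W(\sigma\,\cdot)$ tends to zero in $C^d$ on $\{|y|\le5\}$ as $\sigma\to0$, uniformly in $\vartheta$.

The map from $\vartheta$ to the Taylor polynomial of degree $d-1$ of $|y|^2e^{-|y|^2}Q_\vartheta$ at $y_0$ is a linear isomorphism. Matching the Taylor polynomials of $J^*$ and $q_0$ is therefore a continuous fixed-point equation for $\vartheta$. Given any small ball, choose $\varphi$ and then $\sigma$ so that this equation maps the ball into itself. Brouwer's theorem gives a solution. The difference $J^*-q_0$ is then arbitrarily small in $C^d$, and Taylor's theorem completes the proof. ∎

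**Theorem 12 (Sharpness).** For every integer $k\ge1$, there are two problems satisfying Assumptions 1 and 2, one unconstrained and one with box constraints, with the following property. For every sufficiently small $\varepsilon>0$, there is an actor with exact critic that satisfies Assumption 3, with $\delta=0$ and $e\le\varepsilon$ everywhere, such that
$$\int_{\mathbb X}\mathcal L_T\,ds\ge\varepsilon^{1+\alpha+1/(4k)}/C,\qquad\sup_{\mathbb X}\mathcal L_T\ge\varepsilon/C .$$
This holds for all $N,T\ge1$ and $R\ge0$, and for every solver that returns its initial guess when that guess is a local minimizer. The constant $C$ does not depend on $\varepsilon$.

*Proof. Step 1: the problems.* In the unconstrained case, take $B=I$, $r(u)=|u|^2/2$, and
$$\Psi(x)=(x_1^2-x_2^{2k})^2+x_2^2.$$
In the constrained case, take $B=[I\ \ 0]$, $\mathbb U=[-2,2]^2\times[-3,\nu]^2$, $\Psi(x)=x_2^2-x_1^2$, and
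$$r(u)=\tfrac12(u_1^2+u_2^2)+2\big(u_3-\nu-u_1+w(u_2)\big)^2+2\big(u_4-\nu+u_1+w(u_2)\big)^2.$$
Here subscripts denote components, and $w(t)=\nu\cos^{2k}(\pi t/2)$. For small $\nu>0$, we have $\nabla^2r\succ0$ on $\mathbb U$. Minimization over $u_3,u_4$ leaves
$$\tfrac12(u_1^2+u_2^2)+2\big(|u_1|-w(u_2)\big)_+^2 .$$

Write $y=y_0+x$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, with small support, and equal to one near $x=0$. In both cases, apply Lemma 11 with $d=4k+1$, a small $\zeta$, and
$$q_0(y)=\tfrac12|y|^2+\chi(x)\big(\Psi(x)-|x|^2\big).$$
Let $\mathbb X=\{s:|\sigma s-2y_0|\le1\}$. The value function is bounded on $\mathbb X$, as the zero input shows.

*Step 2: the first decision.* Consider states with $\sigma s=2y_0+(\xi,2b)$, where $\xi$ and $b$ are small. Up to a term independent of $x$, the least value of $c(s,u)+J^*(y)$ among inputs leading to $y=y_0+x$ is
$$\psi(x)=H(x)-\xi x_1-2bx_2+b^2+\Pi(x).$$
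Here
$$H(x):=J^*(y)+\tfrac12|y|^2-2x_2-1$$
differs from $\chi\Psi+(1-\chi)|x|^2$ by at most $\zeta|x|^d$ for $|y|\le5$. In the unconstrained case, $\Pi=0$. In the constrained case,
$$\Pi(x)=2\big(|x_1-\xi|-\nu\sin^{2k}(\pi(x_2-2b)/2)\big)_+^2 .$$

For $\xi=b=0$, the unique global minimizer of $\psi$ is $x=0$. In the unconstrained case, this follows from $\Psi\ge|x|^4/6$ near zero and from $H\ge|y|^2/2-2|y|+1$ for $|y|>5$. In the constrained case, all reachable points satisfy $|y|<5$, and
$$2(|v|-t)_+^2\ge\tfrac32v^2-6t^2\qquad(t\ge0)\tag{15}$$
gives $\psi\ge|x|^2/4$ for small $\nu$ and $\zeta$. In both cases, the global minimizers therefore tend to zero as $(\xi,b)\to0$.

*Step 3: a wrong local minimum.* Let $b>0$. Put $h=b^k$ in the unconstrained case and $h=\nu(\pi b/2)^{2k}$ in the constrained case. Then $h^\kappa$ is a constant multiple of $b^{4k}$, and $b^d=o(h^\kappa)$. Let $\xi=h^{\kappa-1}\Xi$ with $\Xi\in[0.1,0.2]$.

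Substitute $x=(hX_1,\,b+h^2X_2)$ in the first case and $x=(\xi+hX_1,\,b+hX_2)$ in the second. As $b\to0$, the function $\psi/h^\kappa$ converges locally uniformly, and uniformly in $\Xi$, to
$$(X_1^2-1)^2+X_2^2-\Xi X_1$$
and to
$$2(|X_1|-1)_+^2-X_1^2+X_2^2-3\Xi X_1-2\Xi^2,$$
respectively. Each limit has a strict local minimum with $X_1<0$ and a strictly lower one with $X_1>0$. Hence $\psi$ has a local minimizer $x^-$ with $\psi(x^-)\le Ch^\kappa$ and $\psi(x^-)-\min\psi\ge h^\kappa/C$.

We also need $\min\psi\ge-Ch^\kappa$. By Step 2, it suffices to consider small $x$.

In the unconstrained case, let $S=(x_1^2-x_2^{2k})^2+(x_2-b)^2$. Then $|x_1|\le C(h+S^{1/4})$ and $|x|^d\le C(b^d+S^{d/4})$. Young's inequality gives $\psi\ge S/4-Ch^4$.

In the constrained case, let $S=(x_1-\xi)^2+(x_2-b)^2$. The sine term in $\Pi$ is at most $C(h+S^k)$, and $|x|^d\le C(b^d+S^{d/2})$. Now (15) and Young's inequality give $\psi\ge S/4-Ch^2$.

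In both cases, therefore,
$$h^\kappa/C\le\psi(x^-)-\min\psi\le Ch^\kappa.\tag{16}$$

*Step 4: the actor.* Let $\mathbb X_\beta\subset\mathbb X$ consist of the states above with $b\in[\beta,2\beta]$. Its volume is at least $\beta^{1+4k\alpha}/C$. On $\mathbb X_\beta$, let the actor use the cheapest input leading to $y_0+x^-$. Elsewhere, let it use an optimal input. Both can be selected measurably. Set $\hat J=J_{\hat\pi}$.

We have $J^*>2$ on $\mathbb X$ and $J^*<1$ near $y_0$, and $J^*$ does not increase along optimal steps. Every actor trajectory therefore visits $\mathbb X_\beta$ at most once. By (16), $e\le C_2\beta^{4k}$ everywhere for some constant $C_2$. Choose $\beta$ such that $C_2\beta^{4k}=\varepsilon$.

For $s\in\mathbb X_\beta$, every plan with first input $u$ satisfies
$$V_N(s,\mathbf u)\ge c(s,u)+J^*(F(s,u)),$$
with equality for the actor roll-out. The roll-out is thus a local minimizer of $V_N(s,\cdot)$, and the solver returns it at time zero. By (16), $\mathcal L_T\ge\varepsilon/C$ on a set of volume at least $\varepsilon^{\alpha+1/(4k)}/C$. ∎

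The lower bounds hold for every $N$, and $k$ is arbitrary. Hence neither the volume exponent $\alpha$ nor the loss exponent $1+\alpha$ in the first part of Corollary 9 can be increased over this class. The second bound shows that the worst initial state need not benefit at all, which is consistent with Theorem 10 because the loss occurs in the first step.

## VI. Conclusion, Discussion, and Outlook

For the analytic regulation problems considered here, a coarse actor and a local solver give globally optimal control on most initial states, up to a per-step term that is exponentially small in the horizon. The remaining loss comes from near-ties between local minima. Its mean has the sharp exponent $7/4$ without input constraints and $3/2$ with polyhedral constraints.

The critic needs no smoothness for these bounds. It can create additional local minima, but by Corollary 4 the heads of the nearly optimal ones are all nearly critical for the same problem, which does not involve the critic.

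The results have three main limitations. First, they concern undiscounted regulation without hard state constraints. Second, the constants are not explicit and can grow rapidly with the dimension and the length of the transient. Third, the solver must reach a local minimizer, and we do not bound the number of iterations that this takes. The corresponding exponents for the real-time variant of [1], which performs a fixed number of iterations per sample, remain open.
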